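# The Limits of Analytic Decision Rules for Financial Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which objectives allow an efficient solution of the multi-stage investment problem with one riskless asset, one risky asset and independent returns. Returns have finite support and may differ between periods, and the optimal value is required to a prescribed number of binary digits. Without borrowing and short sales, the problem is PSPACE-hard for *every* fixed, strictly increasing, concave utility function that does not have constant relative risk aversion, already with two outcomes per period. If only solvency is required, the same holds with three outcomes, provided utility falls at most polynomially near zero wealth. For unrestricted positions we classify the strictly increasing concave objectives that have a kink at a rational benchmark and bounded curvature just above it. Expected wealth minus expected shortfall is solvable in polynomial time, and all the others are PSPACE-hard. In the hard cases, optimal decision rules have no polynomial-size circuits at this precision unless all of PSPACE does.

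**Keywords:** downside risk, stochastic programming, decision rules, dynamic portfolio choice, computational complexity.

## 1 Introduction

A multi-stage financial planning model is usually solved on a scenario tree, whose size is exponential in the number of stages. Two families of objectives are known to make the tree unnecessary in the models studied here. The first is constant relative risk aversion (CRRA), see Mossin (1968) and Samuelson (1969). The second is expected wealth minus a multiple of the expected shortfall below a benchmark. Siegmann and Lucas (2000) show that, with unrestricted positions, its optimal decision rule is V-shaped in the surplus, and that an $n$-stage program splits into $2n$ one-period problems.

One would like such a decomposition for the richer models used in practice. These have penalties with several slopes, as in Cariño et al. (1994), or curved penalties, or a ban on borrowing. The classical theory does not say whether this is possible. Mossin (1968) and Hakansson (1971) characterize the utilities for which *myopic* decisions are optimal, and Gollier and Zeckhauser (2002) determine the sign of the horizon effect in complete markets. A failure of myopia still leaves room for another short recursion or a fast algorithm.

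Complexity theory can exclude these alternatives. Papadimitriou (1985) proves PSPACE-hardness for combinatorial decision problems under uncertainty. Haase and Kiefer (2015) prove it for the probability of staying within a budget in a Markov decision process. Dyer and Stougie (2006) obtain it for multi-stage programs in which decisions affect the distributions. Among convex models, #P-hardness is known for two-stage linear programs (Hanasusanto et al., 2016) and for single-item inventory control (Halman et al., 2009). None of these results treats the portfolio problem with a given utility function.

Our contribution is a classification of objectives. In the long-only model, every strictly increasing concave utility other than CRRA gives a PSPACE-hard problem. No smoothness is assumed, and no kink is needed. The result covers $-e^{-w}$, $w+\log w$, and utilities whose relative risk aversion varies by an arbitrarily small amount. In the unrestricted model of Siegmann and Lucas, their objective turns out to be the only tractable one among strictly increasing concave objectives with a regular kink, unless P = PSPACE. These are statements about algorithms whose running time is polynomial in the number of required digits. They are compatible with approximation schemes that are polynomial in the reciprocal of the error, such as that of Halman and Nannicini (2018) for related scalar-state models.

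The difficulty is that a smooth concave program contains no discrete choice with which to encode logic. We use the point at which the borrowing constraint begins to bind. Unless utility is CRRA, we can arrange that the second derivative of the value function jumps there. We copy this jump to exponentially many wealth levels and use each copy as a weakly nonlinear gate. The linear part of the gate is much larger than the nonlinear part and has to be cancelled. Although an expectation has only positive weights, a suitable sequence of binomial returns performs this subtraction.

Section 2 studies a single period at a small scale. Section 3 gives the multi-stage results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The one-period model

### 2.1 Model setup

Wealth is discounted at the riskless rate. An investor with wealth $w$ who puts an amount $X$ in the risky asset ends the period with $w+XR$. The excess return $R\ge -1$ has finite support and takes both signs, so there is no arbitrage. If next period's wealth is valued by $V$, today's value is

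$$\sup_X\ \mathbb E\,V(w+XR). \tag{1}$$

We consider three regimes.

- **Long-only:** $0\le X\le w$.
- **Solvency:** any $X$ such that $w+XR\ge0$ in every outcome.
- **Free:** any real $X$, as in Siegmann and Lucas (2000).

In the first two regimes utility is defined on $(0,\infty)$ and extended to $0$ by its limit. In the third it is defined on $\mathbb R$.

A utility $U$ is *CRRA* if $U'(w)=\kappa w^{-\gamma}$ with $\kappa>0$ and $\gamma\ge0$. It is a *mean-shortfall objective* if it is a positive affine transformation of

$$w-\lambda[B-w]^+,\qquad \lambda>0. \tag{2}$$

### 2.2 Solution at a small scale

For a convex function $F$ on $\mathbb R$ and parameters $a,b>0$ and $0<p<1$, define

$$\psi(s,x)=pF\big(s+(1-p)x\big)+(1-p)F(s-px)-p(1-p)bx, \tag{3}$$

$$(LF)(s)=\min_{0\le x\le a}\psi(s,x). \tag{4}$$

Here $x$ is the spread between two outcomes, $b$ measures the risk premium, and the cap $a$ corresponds to full investment. Every such operator $L$ can be realized by one period of the long-only model.

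**Lemma 2.1** *Let $c,m>0$, and suppose that*

$$V(c+\varepsilon s)=v_0+m\varepsilon s-\varepsilon^2\,[F(s)+e(s)],\qquad |e(s)|\le e_0, \tag{5}$$

*for $|s|\le K+a+1$. Let $M\ge2$ bound $K,a,b,1/c,1/m$, as well as $|F|$ and its Lipschitz constant on this interval. Let $0<\varepsilon\le M^{-5}$, and put*

$$\rho=\varepsilon a/c,\qquad \pi=\varepsilon p(1-p)b/m.$$

*Let $R=(1-p)\rho$ with probability $p+\pi$, and $R=-p\rho$ otherwise. Then, for $|s|\le K$ and every share $z\in[0,1]$,*

$$\mathbb E\,V\big((c+\varepsilon s)(1+zR)\big)=v_0+m\varepsilon s-\varepsilon^2[\psi(s,az)+e'],\qquad |e'|\le e_0+M^5\varepsilon .$$

*In particular, the long-only value satisfies (5) on $[-K,K]$ with $LF$ in place of $F$ and with this error bound.*

Proof: See appendix.

The center $c$ and the slope $m$ do not change, and errors only add. The lemma can therefore be applied many times in succession.

### 2.3 Choosing the return to create a corner

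We call

$$F_0(s)=\begin{cases}\alpha_1s^2/2,&s\le0,\\ \alpha_2s^2/2,&s\ge0,\end{cases}\qquad \alpha_1,\alpha_2\ge0,\quad \alpha_1\ne\alpha_2, \tag{6}$$

a *corner*, after the shape of its derivative. The next lemma produces a corner from a smooth objective. Case (b), with a large weight $\nu$ on expected wealth, is needed for the free regime.

**Lemma 2.2** *Let $\bar u$ be concave and $C^3$ on $(0,\infty)$, and let $0<w_1<w_2$. Assume one of the following:*

*(a) $\nu=0$, $\bar u'>0$, and $w\bar u''(w)/\bar u'(w)$ takes different values at $w_1$ and $w_2$;*

*(b) $\nu$ is sufficiently large, and $w\bar u''(w)$ takes different values at $w_1$ and $w_2$.*

*Then there are a two-point return $R$ with positive mean, a corner $F_0$ and a slope $m>0$ with the following property. Let $V$ be concave with $V(w)=\nu w+\bar u(w)+O(\varepsilon^3)$ near $w_1$ and $w_2$. If $K\ge1$ and $K^3\varepsilon$ is small, the long-only value (1) has the form (5) on $[-K,K]$, with $F=F_0$, $c=(w_1+w_2)/2$ and $e_0=O(K^3\varepsilon)$.*

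*In case (b), $\mathbb ER$ is of order $1/\nu$. Uniformly in $\nu$, the error constant and the $\alpha_i$ are bounded, and $m$ and $|\alpha_1-\alpha_2|$ are bounded away from zero.*

Proof: See appendix.

The return is chosen so that full investment is just optimal at wealth $c$. The borrowing constraint then binds on one side of $c$ and is slack on the other. Under CRRA it would bind everywhere or nowhere.

## 3 The multi-stage model

A *market* is a list of independent returns $R_1,\dots,R_n$, where $n\ge0$. The program is

$$V_0(W_0)=\sup\ \mathbb E\,U(W_n),\qquad W_{i+1}=W_i+X_iR_{i+1}, \tag{7}$$

where $X_i$ depends on the information at time $i$ and obeys the chosen regime. We write $V_i$ for the value function at time $i$.

The utility $U$ is fixed and is not part of the input. In the problem $\mathrm{VALUE}(U)$, the input is a market with rational outcomes and probabilities, a rational $W_0$, and an integer $k$ in unary. The output is $V_0(W_0)$ to within $2^{-k}$, or a report that it is infinite. We call the problem *PSPACE-hard* if every problem in PSPACE can be decided in polynomial time with calls to it. We call $U$ *polynomial-time computable* if $U(w)$ can be found to within $2^{-k}$ in time polynomial in $k$ and the length of the rational $w$.

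**Theorem 3.1** *Let $U$ be strictly increasing and concave on $(0,\infty)$. Consider the long-only regime or the solvency regime. In the latter, assume that $U(w)\ge-w^{-C}$ for some $C>0$ and all small $w$.*

*(i) If $U$ is not CRRA, then $\mathrm{VALUE}(U)$ is PSPACE-hard. Two outcomes per period suffice in the long-only regime, and three in the solvency regime.*

*(ii) If $U$ is polynomial-time computable, then $\mathrm{VALUE}(U)$ is solvable in polynomial space. If $U$ is also CRRA, it is solvable in polynomial time.*

Proof: See appendix.

Among polynomial-time computable utilities there is thus no intermediate case: each is either CRRA or gives a PSPACE-complete problem. In the free regime the mean-shortfall objective plays the role of CRRA.

**Theorem 3.2** *Let $U$ be strictly increasing and concave on $\mathbb R$. Suppose that $U'(B-)>U'(B+)$ at a rational point $B$, and that*

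$$U(B+w)=U(B)+U'(B+)w+O(w^2)\qquad\text{as } w\downarrow0. \tag{8}$$

*In the free regime, either $U$ is a mean-shortfall objective, or $\mathrm{VALUE}(U)$ is PSPACE-hard with three outcomes per period. For a mean-shortfall objective with rational coefficients, $\mathrm{VALUE}(U)$ is solvable in polynomial time.*

Proof: See appendix.

The polynomial cases are due to Mossin, Samuelson, and Siegmann and Lucas. The hardness statements are the new part. They show, for example, that adding a second shortfall level or a quadratic shortfall term to (2) makes the problem PSPACE-hard, however small the added weight.

A decision rule might be expensive to find and yet short and easy to use. The following corollary addresses this possibility.

**Corollary 3.1** *Let $U$ and the regime be one of the hard cases of Theorems 3.1 and 3.2. Suppose that for every market with finite value and every $k$, some Boolean circuit maps each $W_0$ of length at most $k$ to a number within $2^{-k}$ of an optimal $X_0$, whenever one exists. If these circuits have size polynomial in $k$ and the size of the market, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

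Proof: See appendix.

No limit is placed on the effort spent in constructing the circuits. The conclusion would collapse the polynomial hierarchy (Karp and Lipton, 1980).

The theorems rest on two further lemmas. The first uses periods of full investment to smooth an arbitrary concave objective.

**Lemma 3.1** *Let $u$ be concave on $(0,\infty)$. Assume one of the following:*

*(a) $\nu=0$, and $u$ is strictly increasing and not CRRA;*

*(b) $\nu$ is sufficiently large, $u$ is not affine, and $u'(0+)$ is finite.*

*Then there are $\bar u$ and rational $w_1,w_2$, depending only on $u$, that satisfy the corresponding case of Lemma 2.2 and have the following property. For each $k$ there is a market of $3k$ two-point returns whose long-only value $V$ for the objective $\nu w+u(w)$ satisfies*

$$V(w/Z_0)=\nu'w+\bar u(w)+O(2^{-k})\qquad\text{near } w_1 \text{ and } w_2, \tag{9}$$

*uniformly in $\nu$. The numbers $Z_0\in[\frac12,1]$ and $\nu'\in[\nu,2\nu]$ are explicit. The returns have positive means, which are $O(1/\nu)$ in case (b). No long-only policy changes wealth by more than a factor of two.*

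Proof: See appendix.

The second lemma makes the operators (4) compute. A *subset-sum game* consists of positive integers $g_1,\dots,g_\ell$ in binary, with sum $G$, and quantifiers $Q_1,\dots,Q_\ell$ with $Q_\ell=\exists$. A target $\tau\in\{0,\dots,G\}$ is *winning* if

$$Q_\ell x_\ell\in\{0,1\}\ \cdots\ Q_1x_1\in\{0,1\}:\qquad \sum_j g_jx_j=\tau. \tag{10}$$

Deciding this is PSPACE-complete, see Travers (2006) and Fearnley and Jurdziński (2015). We recall the reduction in the proof of Corollary 3.1. We call a quantity *moderate* if its absolute value is at most $2^{P(\text{size of the game})}$ for a fixed polynomial $P$.

**Lemma 3.2** *Given a corner $F_0$ and a subset-sum game, there are polynomially many operators $L_1,\dots,L_T$ of the form (4), points $s_\tau$ affine in $\tau$, and $\delta\in(0,\frac18)$ with the following property. Let $a$ be the cap of $L_T$, and let $\psi$ be its cost (3) for $F=L_{T-1}\cdots L_1F_0$. Whenever $|x/a-\frac12|\le2\delta$,*

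$$\frac{\partial\psi}{\partial x}(s_\tau,x)\ \begin{cases}\le-\delta&\text{if }\tau\text{ is winning},\\ \ge\delta&\text{otherwise}.\end{cases} \tag{11}$$

*The $s_\tau$, $1/\delta$, and all parameters $a,b,p,1-p$ with their reciprocals are moderate. This holds uniformly over corners with bounded $\alpha_i$ and with $|\alpha_1-\alpha_2|$ bounded away from zero. All these numbers can be computed to any number of digits in polynomial time from the digits of $\alpha_1$ and $\alpha_2$.*

Proof: See appendix.

In the resulting long-only market, initial wealth encodes the target. It is optimal to hold more than half of wealth in the risky asset exactly when the target is winning.

## 4 Conclusions and discussion

The known decompositions of the dynamic investment problem both rest on scale invariance, around zero wealth for CRRA and around the benchmark for mean-shortfall. Within the classes of Theorems 3.1 and 3.2, nothing can replace that invariance unless P = PSPACE. The usual explanations for the difficulty of financial stochastic programs, such as many assets, serial dependence and transaction costs, are not needed. One state variable and a smooth concave objective suffice.

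The results concern the worst case at high precision. The hard markets have return distributions that vary over time, and many of their returns are very small. We do not settle the case of identically distributed returns. We also leave open the free regime for objectives without a kink, where our way of imposing a position limit is unavailable.

## Appendix: Proofs

**Proof of Lemma 2.1:**

The bound on $\varepsilon$ gives $\rho<1$ and $p+\pi<1$. Put $x=az(1+\varepsilon s/c)$, so that $|x-az|\le M^3\varepsilon\le1$. The two wealth outcomes are $c+\varepsilon(s+(1-p)x)$ and $c+\varepsilon(s-px)$, with mean $c+\varepsilon s+\varepsilon\pi x$. The affine part of (5) therefore contributes

$$v_0+m\varepsilon s+\varepsilon^2p(1-p)bx.$$

In the expectation of $F$, replacing $p+\pi$ by $p$ costs at most $2M\pi\le M^3\varepsilon$. Since $\psi$ is $M$-Lipschitz in $x$, replacing $x$ by $az$ costs at most $M^4\varepsilon$. Maximizing over $z$ gives the last assertion. ∎

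**Proof of Lemma 2.2:**

Write $\bar U(w)=\nu w+\bar u(w)$ and $\rho=(w_2-w_1)/(w_1+w_2)$. Let $R=-\rho$ and $R=\rho$ have probabilities $p_1$ and $p_2$, where

$$p_1\bar U'(w_1)=p_2\bar U'(w_2).$$

In both cases $\bar u$ is not affine on $[w_1,w_2]$, so $p_2>\frac12$. In case (b), $p_2-\frac12$ is of order $1/\nu$.

Take $w=c+\varepsilon s$ and $X=w-\varepsilon x$ with $x\ge0$. For $|s|$ and $x$ of order $K$, Taylor's formula gives

$$\mathbb E\,V(w+XR)=v_0+m\varepsilon s-\varepsilon^2[Q(s,x)+O(K^3\varepsilon)],$$

where $m=2p_1\bar U'(w_1)$ and

$$2Q(s,x)=p_1|\bar u''(w_1)|\big((1-\rho)s+\rho x\big)^2+p_2|\bar u''(w_2)|\big((1+\rho)s-\rho x\big)^2 .$$

The coefficient of $x^2$ in $Q$ is positive. The coefficient of $sx$ is

$$\frac{\rho}{c}\Big(p_1w_1|\bar u''(w_1)|-p_2w_2|\bar u''(w_2)|\Big).$$

In case (a) this is nonzero because $p_i$ is proportional to $1/\bar u'(w_i)$. In case (b) it is bounded away from zero because $p_i\to\frac12$.

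Hence the minimizer $x(s)$ of $Q$ over $x\ge0$ is zero on one half-line and a positive multiple of $|s|$ on the other. It follows that $F_0(s)=Q(s,x(s))$ is a corner with the stated bounds.

Finally, $Q(s,x(s)+1)-Q(s,x(s))$ is at least a positive constant. The true objective is concave in $x$, so for small $K^3\varepsilon$ its maximum lies in $[0,x(s)+1]$, where the expansion is valid. ∎

**Proof of Lemma 3.1:**

Call a function *exceptional* on an interval if its derivative there has the form $\kappa w^{-\gamma}$ in case (a), or $\kappa-\gamma\log w$ in case (b). The hypotheses imply that $u$ is not exceptional on $(0,\infty)$, and hence not on some compact interval $I=[w_-,w_+]$.

Let $T_1,T_2,T_3$ be independent and uniform on $[0,1]$, and set

$$\bar u(w)=\mathbb E\,u\big(we^{\Delta(T_1+T_2+T_3)}\big).$$

This function is concave. It is $C^3$, being three moving averages of a continuous function in the variable $\log w$. As $\Delta\downarrow0$, $\bar u'$ converges to $u'$ wherever $u'$ exists. The parameters $\kappa,\gamma$ are continuous functions of the slopes at two points. So if $\bar u$ were exceptional on $I$ along a sequence $\Delta\downarrow 0$, then $u$ would be too. Fix a rational $\Delta\le\frac15$ for which $\bar u$ is not exceptional on $I$. Suitable rational $w_1,w_2$ then exist in the interior of $I$.

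Choose rationals $l_0<l_1$ that bound the slopes of $u$ on $[w_-/2,4w_+]$, with $l_0>0$ in case (a). Put $y_i=\nu+l_i>0$ and $\vartheta=(y_1-y_0)/y_1$. For $j=1,\dots,k$, use three periods with equally likely returns $\rho_j(\vartheta+1)$ and $\rho_j(\vartheta-1)$. Here $\rho_j$ is chosen so that the ratio of the two gross returns is $\exp(\Delta2^{-j})$. The means $\rho_j\vartheta$ are as claimed, and wealth changes by a factor of at most $e^{3\Delta}<2$.

Let $Z_0$ be the product of all the lower gross returns, and start from $w/Z_0$ with $w\in I$. We claim that full investment is optimal throughout. Suppose this holds after a given period, and let $Z$ be the product of the later gross returns. At reachable wealth levels the continuation value then has slopes between $y_0\mathbb EZ$ and $y_1\mathbb EZ$. Since $(1+\vartheta)y_0>(1-\vartheta)y_1$, the current objective increases in $X$. The claim follows by backward induction.

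The product of all gross returns is $Z_0\exp(\Delta(T_1'+T_2'+T_3'))$, where $T_i'$ is distributed as $T_i$ truncated to $k$ binary digits. As $u$ is locally Lipschitz, (9) follows with $\nu'=\nu\,\mathbb E\exp(\Delta\sum_i T_i')$. ∎

**Proof of Lemma 3.2:**

*Conventions.* The operators (4) commute with translations and with the addition of affine functions. Multiplying $F$ by a positive constant amounts to rescaling $b$, and reflecting $F$ amounts to exchanging $p$ and $1-p$. We therefore work with $f=F'$ up to these changes. Constants added to $f$ never have to be known. Since $LF(s)$ depends only on $F$ near $s$, we describe $f$ only on a window, and extend the description to $\mathbb R$ as convenient.

Reflect so that $\alpha_1<\alpha_2$. Convexity of $F$ and concavity of $F-\alpha_2s^2/2$ are both preserved by (4). Thus, in the original scale, every $f$ is $\alpha_2$-Lipschitz, and $b=\alpha_2a$ makes $x=a$ a minimizer. After a translation this gives the *averaging* step

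$$f\ \longmapsto\ (1-p)f(s)+pf(s+a). \tag{A1}$$

*Differencing.* Let $N$ be a power of two and $H\le N/4$ a positive integer. Apply (A1) with $p=\frac12$ and the shifts

$$1,\ 2,\ 4,\ \dots,\ N/2,\quad N-1,\quad 2N,\quad N-H .$$

Up to the factor $1/(8N)$, the generating polynomial of the weights is

$$\Big(\sum_{i=0}^{4N-2}y^i+y^{N-1}-y^{2N-1}+y^{3N-1}\Big)\big(1+y^{N-H}\big).$$

Measure exponents from $2N-1-H$. The resulting map is

$$f\ \longmapsto\ \frac1{8N}\sum_{|i|<3N}\mu_if(s-i),\qquad \mu_i=2+\mathbf 1_{i=0}-\mathbf 1_{i=H}\quad\text{for }|i|<N-H. \tag{A2}$$

It uses $\log_2N+3$ operators.

*Windows.* Let $D_0$ be the least power of two above $G$. Put $D_j=4^jD_0$, $K_\ell=4D_\ell$ and $K_{j-1}=64K_j$. After $j$ quantifiers have been processed, $f$ will be described on $[-K_j,K_j]$.

*Part 1: from a corner to a periodic pattern.* Put

$$A=64K_0,\qquad \bar\alpha=\frac{\alpha_1+\alpha_2}2,\qquad \hat\alpha=\frac{2\alpha_1\alpha_2}{\alpha_1+\alpha_2}<\bar\alpha .$$

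Apply (4) to $F_0$ with $p=\frac12$, $a=A$ and $b=\bar\alpha A$. The minimizer is $x=A$ for $s\le0$, and

$$x=A-2s\,\frac{\alpha_2-\alpha_1}{\alpha_1+\alpha_2}\qquad\text{for }0\le s\le A/4.$$

The new $f$ has slope $\alpha_1$ on $(-\infty,-A/2)$, slope $\bar\alpha$ on $(-A/2,0)$, and slope $\hat\alpha$ on $(0,A/4)$. The harmonic mean $\hat\alpha$ expresses the familiar additivity of risk tolerances (Wilson, 1968).

The slope now has one upward and one downward jump. Use (A1) to form

$$(1-p)f(s-A/2)+pf(s-\tfrac12),\qquad\text{where }(1-p)(\bar\alpha-\alpha_1)=p(\bar\alpha-\hat\alpha).$$

After rescaling, the slope on $|s|\le A/4$ is $1+\beta_0\mathbf 1_{(0,1/2)}$, where $\beta_0\in(0,1]$ depends only on $\alpha_1,\alpha_2$.

Next apply (A2) with $N=4K_0$ and $H=1$, divide by $1+\beta_0/(8N)$, and translate by one unit. With $\beta=\beta_0/(8N+\beta_0)\le\frac14$, we obtain on $[-K_0,K_0]$

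$$f=t_0+d,\qquad t_0(s)=s+\beta\operatorname{dist}(s,\mathbb Z).$$

Here $d$ vanishes outside $(-1,\frac12)$ and has slope $\beta(\mathbf 1_{(-1,-1/2)}-\mathbf 1_{(0,1/2)})$. So $d(0)=\beta/2$, and $d$ vanishes at all other integers.

*Part 2: processing the quantifiers.* For an integer $i$, let $E_j(i)\in\{0,1\}$ be the truth value of

$$Q_jx_j\cdots Q_1x_1:\qquad i+g_1x_1+\dots+g_jx_j=0 .$$

Then $E_j(i)$ is the maximum of $E_{j-1}(i)$ and $E_{j-1}(i+g_j)$ if $Q_j=\exists$, and their minimum if $Q_j=\forall$.

Put $\xi=\beta/(80\ell^2)$. We show by induction that after $j$ rounds, $f=t+d$ on $[-K_j,K_j]$, where $t$ and $d$ are continuous and piecewise linear on $\mathbb R$ and satisfy the following.

1. The slopes of $t+d$ lie in $[\frac12,2]$.
2. $t(s+1)=t(s)+1$ and $|t'-t_0'|\le j\xi$.
3. $d$ vanishes outside $(-D_j,D_j)$.
4. For a known $h_j\in(0,1]$ and a known sign $\sigma_j$,
$$\Big|\frac{d(i)}{h_j}-\sigma_jE_j(i)\Big|\le\frac j{10\ell}\qquad\text{for all integers } -G\le i\le g_{j+1}+\dots+g_\ell .$$

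Part 1 gives the case $j=0$, with $h_0=\beta/2$ and $\sigma_0=1$. For round $j$, write $D=D_{j-1}$, $K=K_j\ge4D$, $g=g_j<D$ and $N=8K$. Properties 1 and 2 give $|d'|\le2$. The round has four steps.

**Step 1: damping.** Form $\xi f(s)+(1-\xi)f(s+27K)$. On $|s|\le26K$ this equals $t+\xi d$ plus a constant.

**Step 2: adding a negative copy.** Apply (A2) with $H=2D$. On $|s|\le2K$ the result is, up to a constant, $f_2=\tilde t+d_2$, where

$$\tilde t(s)=t(s)+\frac{\xi}{4N}\sum_{i\in\mathbb Z}d(s-i),\qquad d_2(s)=\frac{\xi}{8N}\big[d(s)-d(s-2D)\big].$$

The sum has period one and at most $2D$ nonzero terms at each point. Hence $\tilde t$ satisfies property 2 for $j$. Also $|d_2'|\le\xi$, so

$$|f_2'-t_0'|\le\zeta:=2\ell\xi . \tag{A3}$$

In particular the slopes of $f_2$ lie in $[\frac12,2]$. For $|i|\le D$ we have

$$d_2(i)=-d_2(i+2D)=\frac{\xi}{8N}\,d(i). \tag{A4}$$

**Step 3: optimizing.** Apply (4) with $p=\frac12$, $b=g$ and $a=2g$. By the slope bounds, the first-order condition has a unique solution $x=g+2r\in[g/2,2g]$. After translating by $g/2$ and subtracting a constant, the new derivative is

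$$f_3(s)=f_2(s-r)=f_2(s+g+r)-g, \tag{A5}$$

where the second equality determines $r=r(s)$. The slopes of $f_3$ are harmonic means of slopes of $f_2$, so they lie in $[\frac12,2]$. If $d_2(s)=d_2(s+g)=0$, then $r=0$. Thus $f_3=\tilde t+d_3$, where $d_3$ vanishes outside $(-2D,3D)$.

Let $i$ be an integer in the range of property 4 for $j$. Then $i$ and $i+g$ are in the range for $j-1$. Put $P=d_2(i)$ and $P'=d_2(i+g)$. The function

$$r\mapsto f_2(i+g+r)-g-f_2(i-r)$$

has slope at least one and equals $P'-P$ at zero. Hence $|r(i)|\le|P-P'|\le\frac12$. By (A3), the two expressions in (A5) equal

$$\tilde t(i)+P-r+\beta|r|\qquad\text{and}\qquad \tilde t(i)+P'+r+\beta|r|,$$

each with error at most $\zeta|r|$. Subtracting them gives $|r-(P-P')/2|\le\zeta|r|$. Averaging them then gives

$$\Big|d_3(i)-\frac{P+P'}2-\frac\beta2|P-P'|\Big|\le2\zeta|P-P'|. \tag{A6}$$

By (A4), the same estimate holds at $i+2D$ with $(-P,-P')$ in place of $(P,P')$.

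**Step 4: cancelling the linear part.** For a sign $\sigma$, form

$$\frac{1+\sigma\beta}2f_3(s)+\frac{1-\sigma\beta}2f_3(s+2D).$$

Up to a constant this is $\tilde t+d_4$, and properties 1–3 hold for $j$. The description is valid on $[-K,K]$, because Steps 3 and 4 use $f_2$ only within distance $4D\le K$. Since

$$\frac{\sigma\beta}{2}(P+P')+\frac\beta2|P-P'|=\beta\max(\sigma P,\sigma P'),$$

estimate (A6) yields

$$\big|d_4(i)-\beta\max(\sigma P,\sigma P')\big|\le2\zeta|P-P'|. \tag{A7}$$

Set $\sigma_j=1$ if $Q_j=\exists$ and $\sigma_j=-1$ otherwise. Take $\sigma=\sigma_j\sigma_{j-1}$ and $h_j=\beta\xi h_{j-1}/(8N)$. Then

$$\max\big(\sigma_jE_{j-1}(i),\ \sigma_jE_{j-1}(i+g)\big)=\sigma_jE_j(i).$$

Taking a maximum does not enlarge the inherited error. Since $|P-P'|\le2h_j/\beta$, the additional relative error in (A7) is at most $4\zeta/\beta=1/(10\ell)$. This proves property 4 and completes the induction.

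*Part 3: reading the answer.* Write $D=D_\ell$ and $h=h_\ell$, and recall that $\sigma_\ell=1$. For the last operator take

$$p=\tfrac12,\qquad a=4D,\qquad b=2D-h/2,\qquad s_\tau=D-\tau .$$

Since $d(2D-\tau)=0$,

$$\frac{\partial\psi}{\partial x}(s_\tau,2D)=\tfrac14\big[f(2D-\tau)-f(-\tau)-b\big]=\tfrac14\big[h/2-d(-\tau)\big].$$

This is at most $-h/10$ if $E_\ell(-\tau)=1$, that is, if $\tau$ is winning. Otherwise it is at least $h/10$. The derivative is $\frac12$-Lipschitz in $x$, so it keeps its sign and has size at least $h/20$ for $|x-2D|\le h/10$. Undoing the normalizations gives (11).

The construction uses $O(\ell\log K_0)$ operators. The windows are chosen first, then $\beta$, then $\xi$ and the $h_j$. All are explicit, and $\log(1/h_\ell)=O(\ell\log K_0)$, where $\log K_0=O(\ell+\log G)$. This gives the claims on size and computability. ∎

**Proof of Theorem 3.1:**

*The hard market.* We construct it for the long-only objective $\nu w+u(w)$ in either case of Lemma 3.1. The present theorem uses case (a), with $u=U$.

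Given a game, build the market backward in time. The last periods are those of Lemma 3.1, with $2^{-k}$ of order $\varepsilon^3$. Change the unit of wealth before these periods to remove the factor $Z_0$. They are preceded by the period of Lemma 2.2, applied with $\nu'$, which produces a corner $F_0$. Before that come $T$ periods that realize $L_1,\dots,L_T$ through Lemma 2.1.

Let $K$ exceed $\max_\tau|s_\tau|$ by the sum of $a+1$ over all the operators. By Jensen's inequality and the choice $x=0$, we have $F-ab\le LF\le F$. All the successive convex functions are therefore moderate on $[-2K,2K]$, and their slopes are moderate on $[-K,K]$. So one moderate $M$ serves in every application of Lemma 2.1, and the total error is

$$O(K^3\varepsilon)+TM^5\varepsilon.$$

Choose $\varepsilon$, with $1/\varepsilon$ moderate, so that both lemmas apply and this error is at most $a\delta^2/4$, where $a$ is the cap of $L_T$. By the uniformity in Lemmas 2.2 and 3.2, $\varepsilon$ can be chosen independently of $\nu$.

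Let $J_\tau(z)$ be the value of investing a share $z$ of $W_0=c+\varepsilon s_\tau$ in the first period and acting optimally afterwards. With $\delta'=\varepsilon^2a\delta^2/2$, (11) gives

$$\begin{aligned}J_\tau(\tfrac12+2\delta)-J_\tau(\tfrac12+\delta)&\ge\delta'&&\text{if }\tau\text{ is winning},\\ J_\tau(\tfrac12-2\delta)-J_\tau(\tfrac12-\delta)&\ge\delta'&&\text{otherwise}.\end{aligned} \tag{A8}$$

By concavity, the first difference is at most $-\delta'$ when $\tau$ is not winning. That difference is a known combination of four values of $V_1$. Polynomially many digits of these values therefore decide the game.

All reachable wealth levels lie in a fixed compact subinterval of $(0,\infty)$, on which $u$ is Lipschitz. Changing the outcomes, the probabilities and $W_0$ by a small $\eta$ thus changes $J_\tau$ by $O(n(1+\nu)\eta)$. We may round all data to rationals of length polynomial in the size of the game and in $\log(2+\nu)$, keeping the means positive and at least half the margin in (A8).

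*Part (i), long-only regime.* Apart from fixed rational constants, the construction uses $U$ only through the four numbers $\bar u'(w_i)$ and $\bar u''(w_i)$. By (9), calls to $\mathrm{VALUE}(U)$ give $\bar u$ near $w_i$ to any number of digits. Since $\bar u$ is $C^3$, finite differences give the required digits of these four numbers. The reduction therefore runs in polynomial time, with no computability assumption on $U$.

*Part (i), solvency regime.* In each market used above, modify every return so that it equals $-1$ with a small probability $q$ and is unchanged otherwise. Take $q$ small enough to keep the means positive. Solvency now forces $X\le w$, and Jensen's inequality excludes $X<0$. The modified value is thus at most the original long-only value.

Conversely, keep $\eta w$ in cash and follow the optimal long-only policy scaled by $1-\eta$, stopping if one of the new outcomes occurs. Final wealth is always at least $\eta w$, so the loss is $O(\eta+nq\eta^{-C})$. Choose $\eta$ first and then $q$. The two values then agree to any prescribed number of digits, with data of polynomial length. The same holds for the four values of $J_\tau$ in (A8), so the reduction carries over.

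*Part (ii).* In both regimes the feasible shares $X_i/W_i$ range over intervals with endpoints of polynomial length, so wealth is at most exponential in the input size. Replace $U(W_n)$ by $U(\eta W_0+(1-\eta)W_n)$. This corresponds to a feasible policy, and by concavity it lowers the value by at most $\eta(V_0(W_0)-U(W_0))$.

Take $\eta$ exponentially small. Computability bounds $|U|$ by an exponential on the relevant range, and concavity then bounds the Lipschitz constant of the new objective in the same way. We may therefore round all shares toward zero on an exponentially fine grid. Depth-first evaluation of the resulting finite decision tree takes polynomial space.

If $U$ is CRRA, the value is $U(W_0\prod_i\Gamma_i)$, where $\Gamma_i$ is the largest certainty equivalent of $1+zR_i$ over the feasible shares. Each $\Gamma_i$ is found to the required accuracy by a one-dimensional concave search. ∎

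**Proof of Theorem 3.2:**

Normalize so that $B=0$ and $U(0)=0$, and write $y_\pm=U'(0\pm)$. Thus $0<y_+<y_-$.

If $U$ is linear on both half-lines, it is a mean-shortfall objective. Each $V_i$ is then infinite or positively homogeneous, and in the latter case it is determined by $V_i(1)$ and $V_i(-1)$. These are maxima of concave piecewise linear functions of $X$, with breakpoints $\mp1/r$ for the nonzero outcomes $r$. Unboundedness is read off from the extreme slopes. The two maxima are rational linear combinations of $V_{i+1}(\pm1)$ with coefficients of polynomial length, so lengths grow additively over the stages. This is the recursion of Siegmann and Lucas, and it takes polynomial time.

Otherwise there is a sign $\sigma$ such that $u(w)=U(\sigma w)$ satisfies case (b) of Lemma 3.1. We simulate, in the free regime, the long-only markets for $\nu w+u(w)$ from the preceding proof. Let the constant $H$ bound their reachable wealth levels.

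We use the following observation. Suppose that $V(w)\le yw$ for all real $w$ and all $y$ in an interval $\mathcal Y$. If a random variable $Y$ takes values in $\mathcal Y$ and $\mathbb E[YR]=0$, then

$$\sup_X\mathbb E\,V(w+XR)\le\mathbb E[Y]\,w\qquad\text{for all } w. \tag{A9}$$

*The last period.* Fix a rational $q_0$ with $1<(1-q_0)/q_0<y_-/y_+$. For a small rational $\theta>0$, put $\Lambda=\theta^{-2}$. Let the last return take the values

$$-1,\qquad 1,\qquad \sigma\Lambda-1$$

with probabilities $q_0$, $1-q_0-\theta/\Lambda$ and $\theta/\Lambda$. In the free regime a return may be multiplied by any positive constant without changing the value, so the convention $R\ge-1$ can be restored afterwards.

For $0<w\le H/\Lambda$, the left and right derivatives of the objective at $X=w$ are

$$(1-q_0)y_+-q_0y_++O(\theta)>0\qquad\text{and}\qquad(1-q_0)y_+-q_0y_-+O(\theta)<0 .$$

So $X=w$ is optimal. Let $\hat U(w)$ be $\Lambda/\theta$ times the one-period value at $w/\Lambda$. By (8),

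$$\hat U(w)=\nu w+u(w)+O(\theta)\quad\text{on }[0,H],\qquad \nu=2(1-q_0)y_+/\theta. \tag{A10}$$

Apply (A9) twice with $\mathcal Y=[y_+,y_-]$, each time taking $Y=y_+$ on the third outcome.

- With $Y=y_+$ on the outcome $1$, the condition $\mathbb E[YR]=0$ gives $Y=(1-q_0)y_+/q_0+O(\theta)$ on the outcome $-1$.
- With $Y=y_-$ on the outcome $-1$, it gives $Y=q_0y_-/(1-q_0)+O(\theta)$ on the outcome $1$.

Both values lie in $\mathcal Y$. The two means of $Y$ are $2(1-q_0)y_++O(\theta)$ and $2q_0y_-+O(\theta)$. Hence there is a constant $\kappa>0$ such that $\hat U(w)\le yw$ for all real $w$ and all $y\in[\nu+O(1),(1+\kappa)\nu]$. From now on we use the rescaled units, with terminal objective $\hat U$.

*The earlier periods.* In the rest of the proof, $O(\cdot)$ may hide moderate factors that do not depend on $\nu$. Each return $R$ of the long-only market has a positive mean that is $O(1/\nu)$. Its probabilities and the absolute values of its outcomes have moderate reciprocals, uniformly in $\nu$.

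Take a rational $q$ of order $\nu^{-1/2}$. Form $\tilde R$ by adding the outcome $-1$ with probability $q$ and adjusting the other two probabilities by $O(q)$, so that $\mathbb E\tilde R=\mathbb ER$. Then

$$\omega=\mathbb E\tilde R^+/\mathbb E\tilde R^-=1+O(1/\nu).$$

Use (A9) with $Y$ proportional to $1$ on losses and to $1/\omega$ on gains. Each period moves the two ends of the interval of admissible $y$ inward by a factor of at most $\omega$. Also $V_i\ge\hat U$, because holding cash is feasible. For large $\nu$, every free value function is therefore finite and satisfies

$$V_i(w)=\nu w+O(1)\ \text{ on }[0,H],\qquad V_i(w)\le\nu_+w-\tfrac12\kappa\nu[-w]^+\ \text{ on }\mathbb R, \tag{A11}$$

with $\nu_+=\nu+O(1)$.

Fix a wealth level $w$ reachable in the long-only market, and let $\Phi(X)=\mathbb E\,V_{i+1}(w+X\tilde R)$. Negative $X$ is excluded by Jensen's inequality. For $0\le X\le w$, the equality of the means and the first part of (A11) give

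$$\Phi(X)=\mathbb E\,V_{i+1}(w+XR)+O(q)=\nu w+O(1). \tag{A12}$$

For $X>w$, the second part of (A11) gives

$$\Phi(X)\le\nu w+O(1+X)-\tfrac12\kappa\nu q\,(X-w).$$

For large $\nu$, the inequality $\Phi(X)\ge\Phi(w)$ thus forces $X-w=O(q)$. For such $X$, concavity and (A12) imply

$$\Phi(X)\le\Phi(w)+(X-w)\frac{\Phi(w)-\Phi(0)}w=\Phi(w)+O(q).$$

Backward induction from (A10) now shows that the free and long-only values differ by $O(q)$ at all reachable wealth levels. So do the first-stage objectives for shares in $[0,1]$. Taking $1/\theta$ large but moderate preserves (A8), with a smaller margin.

It remains to obtain the constants used in the construction. By (8), difference quotients of $U$, which is the value of a market with no periods, give the digits of $y_+$ and hence of $\nu$. Applying the simulation to the market of Lemma 3.1 alone gives $\nu'w+\bar u(w)$ to any number of digits, and $\nu'$ is known. This yields $\bar u'(w_i)$ and $\bar u''(w_i)$ as before, so the reduction runs in polynomial time with calls to $\mathrm{VALUE}(U)$. ∎

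**Proof of Corollary 3.1:**

For a language in PSPACE and an input length, there is a quantified 3-CNF formula of polynomial size whose free variables are the input bits and which is true exactly on the members of the language (Stockmeyer and Meyer, 1973).

Let $n_i$ be the number of true literals in clause $i$, and add two innermost existential bits $e_i,e_i'$ per clause. All clauses hold exactly when these bits can be chosen so that

$$\sum_i8^i(n_i+e_i+e_i')=3\sum_i8^i .$$

This equation is linear in all the bits. Complement the quantified variables with negative coefficients and delete those with zero coefficients. Move the constants and the free variables to the right-hand side. We obtain one game (10), with a target that is affine in the input. Targets outside $[0,G]$ can be rejected at once. For the other targets, an additional outermost existential variable of weight $G+1$ changes no answer.

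The market constructed for this game does not depend on the target, and $W_0$ is affine in the target. An optimal first decision exists: the feasible set is compact in the first two regimes, and in the free regime the preceding proof confines the maximization to a bounded interval.

By (A8) and concavity, every optimal first-stage share exceeds $\frac12+\delta$ if the target is winning, and is below $\frac12-\delta$ otherwise. In the free regime the share is $X_0/(W_0-B)$. Polynomially many digits of $W_0$ and of an optimal $X_0$ therefore decide membership. The assumed circuit for this one market gives a polynomial-size circuit for the language at the given input length. ∎
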